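\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{A Short Proof of the VecComp Antenna Bound via Gaussian Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VecComp scheme of Razavikia, da Silva, and Fischione adds $K$ vectors of length $L$ over a fading channel that the transmitters do not know. Its main theorem gives a number of receiver antennas that keeps the error below $\epsilon$ with probability $1-\delta$, and the proof applies the matrix Bernstein inequality to three separate error terms. We give a proof that leaves the error in one piece, conditions on the received vector, and applies Markov's inequality once. The theorem is false as printed, and we show by counterexamples which corrections it needs. In the Gaussian model of the original proof, we obtain a bound valid for every $\epsilon$ and $\delta$. In the nontrivial range of $\epsilon$, it shows that $4K(\gamma+\sigma_z^2)\epsilon^{-2}\ln(2^{L+1}/\delta)$ antennas suffice, where $\gamma$ is the total symbol energy and $\sigma_z^2$ is the noise variance. This implies the corrected theorem, improves its dependence on $K$ and $L$, and is optimal up to an absolute constant for $L\geq2$ and $\delta\leq1/16$. The same argument covers arbitrary beamformers and imperfect channel estimates.
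\end{abstract}

\section{Introduction}

In over-the-air computation (OAC), several nodes transmit at once and the wireless channel adds their signals. Fading disturbs this addition by giving each signal a random weight. A receiver with many antennas can average the weights out, even when the nodes have no channel state information (CSI). The design question is then how large the array must be.

For the VecComp scheme, this question is the subject of \cite[Theorem~1]{veccomp}. The purpose of this paper is to give an elementary proof of that result in a corrected and stronger form.

\subsection{Literature Review}

In \cite{amiri19,amiri20}, Amiri \emph{et al.} combine the antenna outputs using the sum of the channels. They split the result into signal, interference, and noise, and study the parts separately. Related receivers appear in \cite{wei,becirovic}. High-probability antenna bounds for blind federated learning are given in \cite{qqam} and in the overview \cite{azimi}.

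The analysis in \cite{veccomp} uses the same three-way split for vectors. Each part has its own lemma, with a norm estimate, a variance computation, and an application of the matrix Bernstein inequality. Three tolerances and three failure probabilities are then balanced. The norm estimates treat Gaussian matrices as almost surely bounded, so a rigorous version would also need truncation or an inequality for unbounded summands. We know of no other proof of this theorem.

Two lines of work in statistics are close to ours. The first is the concentration of sample covariances, which is usually proved by Bernstein's inequality and a net of the sphere \cite{vershynin}. Chen and Sanz-Alonso \cite{chen} obtain sharp bounds for sample cross-covariances from polarization and a quadratic empirical process inequality. Once the VecComp output is written as a cross-covariance, such results give the order of our upper bound with unspecified constants. We therefore claim no new rate for covariance estimation.

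The second is the conditional law of an off-diagonal block of a Wishart matrix \cite[Theorem~3.2.10]{muirhead}. Bodnar \emph{et al.} use it to represent a Wishart matrix times a vector through a chi-square variable and an independent Gaussian vector; see \cite{bodnar13} and \cite[Eq.~(1)]{bodnar16}. Our identity \eqref{eq:rep} is the complex version of their representation, and we derive it in a few lines. The exponential moment bound that follows it is Chernoff's standard method. What we add is the application to VecComp and a direct passage from this representation to an explicit tail bound.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{An elementary proof:} Appendices~\ref{app:main} and~\ref{app:lem} contain the whole proof of Theorem~\ref{th:main}. It uses basic properties of Gaussian vectors and Markov's inequality. It needs no concentration theorem, singular value estimate, or net, and no union bound over nodes or coordinates.

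\item \textbf{A sharp antenna count:} Compared with the corrected bound of \cite{veccomp}, we save a factor $K$ in the fading term and replace $L\ln(1/\delta)$ by $L+\ln(1/\delta)$. A converse shows that this order is optimal.

\item \textbf{Corrections to the statement:} The printed theorem has a misplaced constant, omits a restriction on $\epsilon$, and assumes less about the beamformers than its proof uses. We show that each of these makes it fail.

\item \textbf{General beamformers and imperfect CSI:} Both follow from the same lemma by recomputing three second moments.
\end{itemize}

\subsection{Document Organization}

Section~\ref{sec:system} fixes the model and recalls the claim of \cite{veccomp}. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\subsection{Notation}

We write $\|\bm{x}\|_2$ for the Euclidean norm, $\|\bm{X}\|$ for the spectral norm, $\bm{X}^{\Ht}$ for the conjugate transpose, and $[K]$ for $\{1,\ldots,K\}$. All Gaussian vectors are complex, centered, and circularly symmetric. In particular, the squared norm of a $\CN(\bm{0},\bm{I}_n)$ vector is a sum of $n$ independent exponential variables of mean one. We call its law $\Gamma(n)$. Equality in distribution is written $\overset{d}{=}$.

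\section{System Model and Problem Formulation}\label{sec:system}

\subsection{System Model}

Node $k\in[K]$ has $N_t\geq L$ antennas and sends a fixed vector $\bm{x}_k\in\mathbb{C}^L$ through a possibly random beamformer $\bm{V}_k\in\mathbb{C}^{N_t\times L}$. The computation point (CP) has $N_r$ antennas. The channel $\bm{H}_k\in\mathbb{C}^{N_r\times N_t}$ has i.i.d.\ $\CN(0,\sigma_{h,k}^2)$ entries, and the noise is $\bm{z}\sim\CN(\bm{0},\sigma_z^2\bm{I}_{N_r})$, with $\sigma_{h,k},\sigma_z>0$. The channels and the noise are mutually independent, and independent of the beamformers.

Define the effective channels $\bm{G}_k:=\bm{H}_k\bm{V}_k/\sqrt{N_t}$. The sum channel and the received vector are
\begin{align}\label{eq:Sw}
\bm{S}:=\sum_{k=1}^K\bm{G}_k,\qquad
\bm{w}:=\sum_{k=1}^K\bm{G}_k\bm{x}_k+\bm{z}.
\end{align}
The CP estimates $\bm{r}:=\sum_k\bm{x}_k$ by\footnote{This is the quantity analyzed in \cite[Appendix~A]{veccomp}. We normalize $\bm{G}_k$ by $\sqrt{N_t}$ rather than $N_t$ to obtain the unit variance asserted there. Like that appendix, we omit the second division by $N_rN_t$ that appears in the theorem's statement. The scaling in \cite[Section~III-A]{veccomp} replaces $\sigma_z^2$ by the smaller value $\sigma_z^2/N_t$. Our sufficient conditions and counterexamples hold for that scaling too.}
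\begin{align}\label{eq:est}
\hat{\bm{r}}:=\frac{1}{N_r}\bm{S}^{\Ht}\bm{w}.
\end{align}

Given the beamformers, the rows of $\bm{G}_k$ are i.i.d.\ Gaussian and $\E[\bm{G}_k^{\Ht}\bm{G}_k]=N_r\bm{A}_k$, where
\begin{align}
\bm{A}_k:=\sigma_{h,k}^2\bm{V}_k^{\Ht}\bm{V}_k/N_t .
\end{align}
With the power control of \cite{veccomp}, the \emph{isotropy} and \emph{independency} properties assumed there read
\begin{align}\label{eq:iso}
\E[\bm{A}_k]=\bm{I}_L,\qquad
\E[\bm{V}_k^{\Ht}\bm{V}_{k'}]=\bm{0}\quad(k\neq k').
\end{align}
The proof in \cite{veccomp}, however, takes the $\bm{G}_k$ to be independent matrices with i.i.d.\ $\CN(0,1)$ entries. This is equivalent to\footnote{Sufficiency follows by conditioning on the beamformers. For necessity, fix $\bm{x}$ and let $q=\bm{x}^{\Ht}\bm{A}_k\bm{x}$. An entry of $\bm{G}_k\bm{x}$ has second and fourth absolute moments $\E[q]$ and $2\E[q^2]$. It can thus be $\CN(0,\|\bm{x}\|_2^2)$ only if $q=\|\bm{x}\|_2^2$ almost surely.}
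\begin{align}\label{eq:orth}
\bm{A}_k=\bm{I}_L\quad\text{almost surely},\qquad k\in[K].
\end{align}
Since $N_t\geq L$, a node can enforce \eqref{eq:orth} without knowing $\bm{H}_k$, by giving $\bm{V}_k$ orthogonal columns of the right length. Independent uniform phases at the nodes then ensure \eqref{eq:iso} as well.

\subsection{Problem Formulation}

Given $\epsilon>0$ and $\delta\in(0,1)$, we seek conditions on $N_r$ under which
\begin{align}\label{eq:goal}
\Prob\big[\|\bm{r}-\hat{\bm{r}}\|_2\leq\epsilon\big]\geq1-\delta .
\end{align}
Throughout, we use
\begin{align*}
\gamma&:=\sum\nolimits_{k}\|\bm{x}_k\|_2^2, &
\nu&:=\sqrt{K(\gamma+\sigma_z^2)},\\
c&:=\min\{\sigma_z^2,\gamma^2\}/16, &
\Lambda&:=\ln\big(2K(L+1)/\delta\big).
\end{align*}
Theorem~1 of \cite{veccomp} asserts that \eqref{eq:goal} follows from \eqref{eq:iso} and
\begin{align}\label{eq:printed}
N_r\geq\max\Big\{\frac{2cLK^2\gamma\sigma_z^2}{\epsilon^2}\Lambda,\;L\Big\}.
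\end{align}
Before its final simplification, the argument there arrives at
\begin{align}\label{eq:three}
N_r\geq2L\Lambda\max\Big\{\frac{\gamma}{\epsilon_1^2},
\frac{\gamma K^2}{\epsilon_2^2},\frac{4K\sigma_z^2}{\epsilon_3^2}\Big\},
\end{align}
for positive $\epsilon_i$ with $\epsilon_1+\epsilon_2+\epsilon_3\leq\epsilon$. It then writes the $\epsilon_i$ as multiples of a parameter $\epsilon'$ and bounds their sum by $\epsilon'/\sqrt{c}$. One must therefore take $\epsilon'^2=c\epsilon^2$, which puts $c$ in the \emph{denominator} of \eqref{eq:printed}.

The range of interest is $\epsilon\leq\nu$. Indeed, $\|\bm{r}\|_2\leq\sqrt{K\gamma}<\nu$, so a receiver that always outputs zero meets every larger tolerance.

\section{Statistical Analysis of the Compensation Error}\label{sec:results}

We first state the antenna bound and deduce the bounds of \cite{veccomp} from it. We then show that it is sharp and that the corrections are necessary. Last, we remove \eqref{eq:orth} and allow channel estimation errors.

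\subsection{How Many Antennas Are Enough?}

\begin{theorem}\label{th:main}
Assume \eqref{eq:orth}. For every $\epsilon>0$ and $\delta\in(0,1)$, we have $\|\bm{r}-\hat{\bm{r}}\|_2\leq\epsilon$ with probability at least $1-\delta$ whenever
\begin{align}\label{eq:main}
N_r\geq4\max\Big\{\frac{\nu^2}{\epsilon^2},\frac{\nu}{\epsilon}\Big\}
\ln\Big(\frac{2^{L+1}}{\delta}\Big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The idea is to avoid expanding the product \eqref{eq:est}, which would create $K(K-1)$ dependent interference terms. Given $\bm{w}$, the estimate is a linear function of the Gaussian matrix $\bm{S}$. It is therefore a Gaussian vector, and its law depends on $\bm{w}$ only through the received energy $\|\bm{w}\|_2^2$. This reduces the problem to two independent scalar variables.

The next corollary recovers the theorem of \cite{veccomp} in its unsimplified form, in its corrected form, and, on an explicit range of parameters, with its printed constant.

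\begin{cor}\label{cor:source}
Assume \eqref{eq:orth} and $\epsilon\leq\nu$. Each of the following implies \eqref{eq:goal}:
\begin{enumerate}
\item condition \eqref{eq:three};
\item condition \eqref{eq:printed} with $c$ replaced by $1/c$, if $0<\gamma\leq K$;
\item condition \eqref{eq:printed} as printed, if $cK\gamma\sigma_z^2\geq2(\gamma+\sigma_z^2)$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The symbols in \cite{veccomp} are normalized to $\|\bm{x}_k\|_2=1$, so $\gamma=K$ and the second case always applies. For $\sigma_z^2\leq K$, that case asks for $32LK^3\Lambda/\epsilon^2$ antennas, whereas \eqref{eq:main} asks for at most $8K^2\ln(2^{L+1}/\delta)/\epsilon^2$.
\end{remark}

\subsection{Can the Bound Be Improved?}

\begin{prop}\label{prop:converse}
Assume \eqref{eq:orth}, $L\geq2$, and $\delta\leq1/16$, and let $t:=\ln(1/\delta)$. For any symbols $\bm{x}_1,\ldots,\bm{x}_K$, the guarantee \eqref{eq:goal} requires
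\begin{align}\label{eq:converse}
N_r\geq\max\Big\{\frac{\nu^2}{9\epsilon^2}\max\{L-1,t\},\;
\frac{\nu t}{3\epsilon}\Big\}.
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Under these assumptions, $\ln(2^{L+1}/\delta)\leq(\ln2+3/2)\max\{L-1,t\}$. Hence the thresholds \eqref{eq:main} and \eqref{eq:converse} differ by a factor below $80$ when $\epsilon\leq\nu$. We next show that the three differences between Corollary~\ref{cor:source} and the printed theorem are not artifacts of our method.

\begin{prop}\label{prop:false}
The following hold for beamformers satisfying \eqref{eq:iso}.
\begin{enumerate}
\item Condition \eqref{eq:printed} does not imply \eqref{eq:goal}, even under \eqref{eq:orth} and $\epsilon\leq\nu$.
\item Assume \eqref{eq:orth} and $L\geq2$. There is no $B>0$, independent of $\epsilon$ and $\delta$, such that $N_r\geq\max\{B\Lambda/\epsilon^2,L\}$ implies \eqref{eq:goal} for all $\epsilon$ and $\delta$.
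\item Let $\gamma>0$, and let the $\bm{V}_k$ be independent with i.i.d.\ $\CN(0,\sigma_{h,k}^{-2})$ entries. For each $N_t$, there are $\epsilon$ and $\delta$ for which \eqref{eq:goal} fails for all sufficiently large $N_r$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

\subsection{General Beamformers and Imperfect CSI}

As in \cite[Theorem~2]{veccomp}, suppose that the CP knows only $\hat{\bm{H}}_k=\bm{H}_k+\Delta\bm{H}_k$. The errors $\Delta\bm{H}_k$ have i.i.d.\ $\CN(0,\xi_k^2\sigma_{h,k}^2)$ entries and are independent of one another and of all other variables. The CP now uses $\bm{S}=\sum_k\hat{\bm{H}}_k\bm{V}_k/\sqrt{N_t}$ in \eqref{eq:est}. Perfect CSI is the case $\xi_k=0$.

\begin{theorem}\label{th:general}
Condition on arbitrary beamformers, and define $\bm{m}:=\sum_k\bm{A}_k\bm{x}_k$ and
\begin{align*}
\tilde\nu^2:=\Big\|\sum_k(1+\xi_k^2)\bm{A}_k\Big\|
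\Big(\sigma_z^2+\sum_k\bm{x}_k^{\Ht}\bm{A}_k\bm{x}_k\Big).
\end{align*}
If \eqref{eq:main} holds with $\tilde\nu$ in place of $\nu$, then $\|\hat{\bm{r}}-\bm{m}\|_2\leq\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Under \eqref{eq:iso} alone, the error is thus within $\epsilon$ of the bias $\|\bm{m}-\bm{r}\|_2$, which does not depend on $N_r$. Under \eqref{eq:orth}, the bias vanishes and $\tilde\nu^2=(1+\bar\xi)\nu^2$, where $\bar\xi:=\sum_k\xi_k^2/K$. Imperfect CSI then multiplies the antenna count by at most $1+\bar\xi\leq2\max\{\bar\xi,1\}$, which is the dependence on $\bar\xi$ stated in \cite[Theorem~2]{veccomp}.

\section{Conclusion}\label{sec:conclusion}

The VecComp estimate is the sample cross-covariance of the sum channel and the received vector. Conditioning on the received vector gives its exact law, and one use of Markov's inequality gives an explicit antenna count of optimal order. The same law shows where the printed theorem must be corrected. For design, the main consequence is that the beamformers should have orthogonal columns of the prescribed length, since isotropy in expectation can leave an error that more receiver antennas do not remove.

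\appendix

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{lem}\label{lem:key}
Let $[\bm{S},\bm{w}]\in\mathbb{C}^{N\times(L+1)}$ have i.i.d.\ Gaussian rows, with
\begin{align*}
\E[\bm{S}^{\Ht}\bm{S}]=N\bm{\Sigma},\quad
\E[\bm{S}^{\Ht}\bm{w}]=N\bm{m},\quad
\E\|\bm{w}\|_2^2=NP,
\end{align*}
and $P>0$. Then $\bm{e}:=\bm{S}^{\Ht}\bm{w}/N-\bm{m}$ satisfies, for every $u>0$,
\begin{align}\label{eq:tail}
\Prob\Big[\|\bm{e}\|_2>u\sqrt{P\|\bm{\Sigma}\|}\Big]
\leq2^{L+1}e^{-N\min\{u^2,u\}/4}.
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

Under \eqref{eq:orth}, the matrix $[\bm{S},\bm{w}]$ of \eqref{eq:Sw} has i.i.d.\ Gaussian rows. The $\bm{G}_k$ and $\bm{z}$ are independent and $\E[\bm{G}_k^{\Ht}\bm{G}_k]=N_r\bm{I}_L$, so
\begin{align*}
\bm{\Sigma}=K\bm{I}_L,\qquad\bm{m}=\bm{r},\qquad P=\gamma+\sigma_z^2 .
\end{align*}
Apply \eqref{eq:tail} with $N=N_r$ and $u=\epsilon/\nu$. By \eqref{eq:main}, its right-hand side is at most $\delta$. \qed

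\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lem}

\emph{Conditioning.} Put $T:=\|\bm{w}\|_2^2/(NP)$, so that $NT\sim\Gamma(N)$, and put $\bm{R}:=\bm{S}-\bm{w}\bm{m}^{\Ht}/P$. Then
\begin{align*}
\bm{e}=(T-1)\bm{m}+\bm{R}^{\Ht}\bm{w}/N .
\end{align*}
The rows of $[\bm{R},\bm{w}]$ are i.i.d.\ Gaussian and $\E[\bm{R}^{\Ht}\bm{w}]=\bm{0}$, so $\bm{R}$ is independent of $\bm{w}$. Also, $\E[\bm{R}^{\Ht}\bm{R}]=N\bm{C}^2/P$, where $\bm{C}:=(P\bm{\Sigma}-\bm{m}\bm{m}^{\Ht})^{1/2}$. Given $\bm{w}$, the vector $\bm{R}^{\Ht}\bm{w}/N$ is therefore $\CN(\bm{0},T\bm{C}^2/N)$. Hence
\begin{align}\label{eq:rep}
\bm{e}\overset{d}{=}(T-1)\bm{m}+\sqrt{T/N}\,\bm{C}\bm{g},
\end{align}
with $\bm{g}\sim\CN(\bm{0},\bm{I}_L)$ independent of $T$.

Write $D:=|T-1|$ and $F:=\|\bm{g}\|_2^2/N$. Since $[\bm{m},\bm{C}][\bm{m},\bm{C}]^{\Ht}=P\bm{\Sigma}$, the right-hand side of \eqref{eq:rep} has squared norm at most $P\|\bm{\Sigma}\|(D^2+TF)$. It remains to bound $\Prob[D^2+TF>u^2]$.

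\emph{Markov's inequality.} Let $v:=\min\{u,1\}$. If $vD+F\leq uv$, then $D\leq u$ and
\begin{align*}
TF\leq(1+D)\,v\,(u-D)\leq(u+D)(u-D)=u^2-D^2 .
\end{align*}
It thus suffices to bound $\Prob[vD+F>uv]$. A variable $X\sim\Gamma(n)$ has $\E[e^{\lambda X}]=(1-\lambda)^{-n}$ for $\lambda<1$. This gives $\E[e^{NF/2}]=2^L$ and, for $|\lambda|\leq1/2$,
\begin{align*}
\E\big[e^{\lambda N(T-1)}\big]
=\exp\Big(N\sum\nolimits_{j\geq2}\frac{\lambda^j}{j}\Big)\leq e^{N\lambda^2}.
\end{align*}
Adding the cases $\lambda=\pm v/2$ yields $\E[e^{NvD/2}]\leq2e^{Nv^2/4}$. Since $D$ and $F$ are independent and $v\leq u$,
\begin{align*}
\Prob[vD+F>uv]
&\leq e^{-Nuv/2}\,\E\big[e^{NvD/2}\big]\,\E\big[e^{NF/2}\big]\\
&\leq2^{L+1}e^{-Nuv/4}.
\end{align*}
As $uv=\min\{u^2,u\}$, this is \eqref{eq:tail}. \qed

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:cor}

We have $\ln(2^{L+1}/\delta)\leq L\ln(4/\delta)\leq L\Lambda$. For $\epsilon\leq\nu$, it is therefore enough to check that
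\begin{align}\label{eq:enough}
N_r\geq4\nu^2L\Lambda/\epsilon^2 .
\end{align}
In the first case, let $(a_1,a_2,a_3):=(\sqrt\gamma,K\sqrt\gamma,2\sqrt{K}\sigma_z)$. Since $K+1\geq2\sqrt{K}$,
\begin{align*}
\max_i\frac{a_i}{\epsilon_i}\geq\frac{a_1+a_2+a_3}{\epsilon}
\geq\frac{2\sqrt{K}(\sqrt\gamma+\sigma_z)}{\epsilon}\geq\frac{2\nu}{\epsilon},
\end{align*}
so \eqref{eq:three} implies \eqref{eq:enough}. In the second case, $\gamma\leq K$ gives
\begin{align*}
2K^2\gamma\sigma_z^2/c&=32K^2\max\{\gamma,\sigma_z^2/\gamma\}\\
&\geq32K\max\{\gamma,\sigma_z^2\}\geq16\nu^2 .
\end{align*}
In the third case, the assumption is exactly $2cK^2\gamma\sigma_z^2\geq4\nu^2$. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

Under \eqref{eq:orth}, identity \eqref{eq:rep} holds with $\bm{m}=\bm{r}$ and $\bm{C}=(\nu^2\bm{I}_L-\bm{r}\bm{r}^{\Ht})^{1/2}$. Let $\bm{\Pi}$ be an orthogonal projector of rank $L-1$ with $\bm{\Pi}\bm{r}=\bm{0}$. Then $\bm{\Pi}\bm{C}=\nu\bm{\Pi}$, so
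\begin{align}\label{eq:proj}
\|\hat{\bm{r}}-\bm{r}\|_2^2\geq\|\bm{\Pi}(\hat{\bm{r}}-\bm{r})\|_2^2
\overset{d}{=}\nu^2XY/N_r^2,
\end{align}
where $X\sim\Gamma(N_r)$ and $Y\sim\Gamma(L-1)$ are independent.

For $Z\sim\Gamma(n)$ with $n\geq1$, Markov's inequality applied to $e^{-Z}$ gives $\Prob[Z\leq n/3]\leq(e^{1/3}/2)^n<3/4\leq1-\sqrt\delta$. Keeping one exponential summand gives $\Prob[Z>t/3]\geq e^{-t/3}>\sqrt\delta$. Hence $Z>\max\{n,t\}/3$ with probability greater than $\sqrt\delta$. Applying this to $X$ and $Y$, we see that \eqref{eq:goal} forces
\begin{align*}
9N_r^2\epsilon^2\geq\nu^2\max\{N_r,t\}\max\{L-1,t\}.
\end{align*}
Both bounds in \eqref{eq:converse} follow. \qed

\subsection{Proof of Theorem~\ref{th:general}}\label{app:general}

Given the beamformers, $[\bm{S},\bm{w}]$ has i.i.d.\ Gaussian rows. By independence of the channels, estimation errors, and noise, its moments in Lemma~\ref{lem:key} are $\bm{\Sigma}=\sum_k(1+\xi_k^2)\bm{A}_k$, $\bm{m}=\sum_k\bm{A}_k\bm{x}_k$, and $P=\sigma_z^2+\sum_k\bm{x}_k^{\Ht}\bm{A}_k\bm{x}_k$. If $\tilde\nu>0$, apply \eqref{eq:tail} with $u=\epsilon/\tilde\nu$. If $\tilde\nu=0$, all beamformers vanish and $\hat{\bm{r}}=\bm{m}=\bm{0}$. \qed

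\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

\emph{1) The constant.} Take $K=L=N_t=N_r=2$, unit-norm symbols, $\sigma_{h,k}=1$, and $\bm{V}_k=\sqrt2e^{j\theta_k}\bm{I}_2$ with independent uniform phases $\theta_k$. Both \eqref{eq:iso} and \eqref{eq:orth} hold. Let $\sigma_z^2=1/10$, $\epsilon=1$, and $\delta=1/4$. The first term in \eqref{eq:printed} equals $(\ln48)/50<2$, so \eqref{eq:printed} is satisfied. However, $\nu^2\geq4$, and \eqref{eq:proj} gives
\begin{align*}
\Prob\big[\|\hat{\bm{r}}-\bm{r}\|_2>1\big]\geq\Prob[X>1]\,\Prob[Y>1]
=\frac{2}{e^2}>\frac14 .
\end{align*}

\emph{2) The range of $\epsilon$.} Fix $\epsilon>3B/\nu$ and let $\delta\to0$. Then $\Lambda/t\to1$, so the smallest admitted $N_r$ satisfies $N_r/t\to B/\epsilon^2<\nu/(3\epsilon)$. For small $\delta$, it violates \eqref{eq:converse}.

\emph{3) The beamformers.} In \eqref{eq:rep}, the vector with entries $T-1$ and $\sqrt{T/N}\bm{g}$ is centered with covariance $\bm{I}_{L+1}/N$. Hence $\E\|\bm{e}\|_2^2=P\operatorname{tr}(\bm{\Sigma})/N$. For $\bm{x}_k\neq\bm{0}$, apply this with $\bm{S}=\sigma_{h,k}\bm{V}_k$, $\bm{w}=\bm{S}\bm{x}_k$, and $N=N_t$, to get $\E\|\bm{A}_k\bm{x}_k-\bm{x}_k\|_2^2=L\|\bm{x}_k\|_2^2/N_t$. These differences are centered and independent over $k$, so $\bm{m}=\sum_k\bm{A}_k\bm{x}_k$ satisfies
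\begin{align*}
\E\|\bm{m}-\bm{r}\|_2^2=L\gamma/N_t>0 .
\end{align*}
Choose $\epsilon,\delta>0$ so small that $\Prob[\|\bm{m}-\bm{r}\|_2>2\epsilon]>2\delta$. By Theorem~\ref{th:general} and dominated convergence, $\Prob[\|\hat{\bm{r}}-\bm{m}\|_2>\epsilon]<\delta$ for all large $N_r$. For these $N_r$, the triangle inequality gives $\Prob[\|\hat{\bm{r}}-\bm{r}\|_2>\epsilon]>\delta$. \qed

\begin{thebibliography}{99}

\bibitem{veccomp}
S.~Razavikia, J.~M.~B. da~Silva~Jr., and C.~Fischione, ``VecComp: Vector computing via MIMO digital over-the-air computation,'' arXiv:2511.02765, 2025.

\bibitem{amiri19}
M.~M. Amiri, T.~M. Duman, and D.~G\"und\"uz, ``Collaborative machine learning at the wireless edge with blind transmitters,'' arXiv:1907.03909, 2019.

\bibitem{amiri20}
M.~M. Amiri, T.~M. Duman, D.~G\"und\"uz, S.~R. Kulkarni, and H.~V. Poor, ``Blind federated edge learning,'' arXiv:2010.10030, 2020.

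\bibitem{wei}
X.~Wei, C.~Shen, J.~Yang, and H.~V. Poor, ``Random orthogonalization for federated learning in massive MIMO systems,'' arXiv:2210.09881, 2022.

\bibitem{becirovic}
E.~Becirovic, Z.~Chen, and E.~G. Larsson, ``Optimal MIMO combining for blind federated edge learning with gradient sparsification,'' arXiv:2203.12957, 2022.

\bibitem{qqam}
S.~Razavikia, J.~M.~B. da~Silva~Jr., and C.~Fischione, ``Blind federated learning via over-the-air $q$-QAM,'' \emph{IEEE Trans. Wireless Commun.}, 2024.

\bibitem{azimi}
S.~M. Azimi-Abarghouyi, C.~Fischione, and K.~Huang, ``Over-the-air federated learning: Rethinking edge AI through signal processing,'' arXiv:2512.03719, 2025.

\bibitem{vershynin}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.

\bibitem{chen}
J.~Chen and D.~Sanz-Alonso, ``Concentration inequalities for sample cross-covariances,'' arXiv:2605.16733, 2026.

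\bibitem{muirhead}
R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. New York: Wiley, 1982.

\bibitem{bodnar13}
T.~Bodnar, S.~Mazur, and Y.~Okhrin, ``On the exact and approximate distributions of the product of a Wishart matrix with a normal vector,'' \emph{J. Multivariate Anal.}, vol.~122, 2013.

\bibitem{bodnar16}
T.~Bodnar, S.~Mazur, S.~Muhinyuza, and N.~Parolya, ``On the product of a singular Wishart matrix and a singular Gaussian vector in high dimension,'' arXiv:1611.03042, 2016.

\end{thebibliography}

\end{document}
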